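\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\im}{\operatorname{im}}

\begin{document}
\title{A Short Convergence Proof for Sliding Mode Observers\\ of Set-valued Lur'e Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorems of Adly and Le for two sliding mode observers of a Lur'e system with monotone set-valued feedback, Lipschitz nonlinearities and a bounded matched uncertainty. Under their matrix and gain conditions, the estimation error satisfies one inequality containing a test vector. Testing with the error gives exponential convergence of both observers. For the constant-gain observer, and under their range condition, testing with a projection of the error shows that the output error vanishes in an explicit finite time. The output dynamics need no separate analysis, and the rank assumption on the output matrix is removed.
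\end{abstract}

\noindent\textbf{Keywords.} Set-valued Lur'e systems; sliding mode observer; finite time convergence

\smallskip
\noindent\textbf{AMS Subject Classification.} 34A60, 93B53, 93D20

\section{Introduction}
A set-valued Lur'e system is a linear system in feedback with a multivalued static law, such as dry friction or an ideal relay. When the law is monotone, the state can be estimated by making the error dynamics passive. This method is due to Arcak and Kokotovi\'c \cite{AK} for single-valued laws and to Brogliato and Heemels \cite{BH} for multivalued ones. Huang et al.\ \cite{Huang} added an unknown constant parameter and estimated it adaptively. Bounded time-varying uncertainties can instead be dominated by a discontinuous output injection, as in the observer of Walcott and \.Zak \cite{WZ,XSC}, which Le \cite{Le} carried over to set-valued Lur'e systems.

Adly and Le \cite{AL} applied this technique to the system
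\begin{equation}\label{sys}
\left\{
\begin{array}{l}
\dot x=Ax+B\omega+f_1(x,u)+f_2(x,u)\theta(t),\\[1mm]
\omega\in-\mathcal F(Cx),\\[1mm]
y=Fx,
\end{array}\right.
\end{equation}
with state $x\in\R^n$, input $u\in\R^r$, output $y\in\R^p$, uncertainty $\theta\in\R^l$ and monotone feedback $\mathcal F:\R^m\rightrightarrows\R^m$. Under Lipschitz, passivity and matching conditions, they prove that an observer with state-dependent gain converges exponentially \cite[Theorem 4]{AL}. When the matching function is bounded, they prove the same for a constant gain under a weaker matrix inequality. If moreover $F$ has full row rank and $B$ satisfies a range condition, the output error of this second observer vanishes in finite time \cite[Theorem 5]{AL}.

The last statement is the longest to prove. The argument in \cite{AL} derives a differential equation for the output error and weights it by $(FP^{-1}F^T)^{-1}$, where $P$ is the Lyapunov matrix. It then uses a matrix lemma from \cite{Le} to re-establish the monotonicity and matching estimates for this equation. The sequel \cite{AHL} treats unmatched uncertainties, but does not return to the exact vanishing of the output error.

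In this paper we show that the second round of estimates is unnecessary. When the error equation is paired with a vector $v$, the feedback, the injection and the matched uncertainty depend on $v$ only through $Cv$ and $Fv$. An estimate of these terms made for the error $e$ therefore holds for every $v$ with $Cv=Ce$ and $Fv=Fe$. Moreover, the range condition says exactly that $\ker F\subset\ker C$, so under it we may take the shortest $v$ with $Fv=Fe$. Both theorems then follow from one inequality, with the constants of \cite{AL} and without the rank assumption.

The other ingredients are classical. The quadratic estimate behind exponential convergence is that of \cite{BH,Huang,AL}; here it is merely done once for both observers. Waiting until the error is small before proving that the sliding surface is reached is also the plan of \cite{AL}. Splitting the state along the kernel of the output matrix is familiar in observer design \cite{ES,HZ}, and in the full rank case our projection gives a coordinate-free form of the second Lyapunov function of \cite{AL} (Remark \ref{compare}).

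Section 2 fixes the notation. Section 3 contains the inequality and the two convergence theorems. Two examples are given in Section 4, and Section 5 concludes.

\section{Notations and mathematical background}
We write $\langle\cdot,\cdot\rangle$ for the Euclidean scalar product, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The set $\Sign(z)$ is $\{z/\|z\|\}$ for $z\ne0$ and the closed unit ball for $z=0$. Thus $\langle s,z\rangle=\|z\|$ whenever $s\in\Sign(z)$. Monotonicity of $\mathcal F$ means that $\langle a^*-b^*,a-b\rangle\ge0$ whenever $a^*\in\mathcal F(a)$ and $b^*\in\mathcal F(b)$.

For a symmetric positive definite matrix $P$, we put $\|z\|_P=\langle Pz,z\rangle^{1/2}$ and denote the extreme eigenvalues of $P$ by $\alpha_{\min}$ and $\alpha_{\max}$. Let $\Pi$ be the projection with kernel $\ker F$ that is orthogonal for the scalar product $\langle P\cdot,\cdot\rangle$. By definition,
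\begin{equation}\label{proj}
z-\Pi z\in\ker F,\qquad \langle P\Pi z',\Pi z\rangle=\langle Pz',\Pi z\rangle\qquad(z,z'\in\R^n).
\end{equation}
Since $\Pi$ vanishes on $\ker F$, the vector $\Pi z$ is a linear function of $Fz$. Hence we can fix $\mu,\nu>0$ such that
\begin{equation}\label{munu}
\|P\Pi z\|\le\mu\|Fz\|,\qquad \|\Pi z\|_P\le\nu\|Fz\|\qquad(z\in\R^n).
\end{equation}

\section{The convergence analysis}
We work under the following assumptions, in which $L_1,L_2,L_3$ are nonnegative constants and $\gamma$ is specified below.

\medskip
\noindent\textbf{Assumption 1:} $\mathcal F$ is monotone.

\medskip
\noindent\textbf{Assumption 2:} For $i=1,2$ and every $u$, the map $f_i(\cdot,u)$ is $L_i$-Lipschitz.

\medskip
\noindent\textbf{Assumption 3:} $\|\theta(t)\|\le L_3$ for all $t\ge0$.

\medskip
\noindent\textbf{Assumption 4:} There are $\epsilon>0$, a symmetric positive definite matrix $P$, matrices $L$ and $K$, and a function $h:\R^n\times\R^r\to\R^{l\times p}$ satisfying
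\begin{gather}
P(A-LF)+(A-LF)^TP+\gamma P^2+(\gamma+\epsilon)I\le0,\label{lmi}\\
B^TP=C-KF,\qquad f_2^T(x,u)P=h(x,u)F.\label{match}
\end{gather}

Write $e=\tilde x-x$ and $e_y=F\tilde x-y=Fe$. The two observers of \cite{AL} have the common form
\begin{equation}\label{obs}
\left\{
\begin{array}{l}
\dot{\tilde x}=A\tilde x+B\tilde\omega-Le_y+f_1(\tilde x,u)-kP^{-1}F^Ts,\\[1mm]
\tilde\omega\in-\mathcal F(C\tilde x-Ke_y),\\[1mm]
s\in\Sign(e_y).
\end{array}\right.
\end{equation}
They correspond to the following choices of the gain $k$, of $\gamma$, and of a margin $\sigma$:
\begin{itemize}
\item[(a)] $k=\beta\|h(\tilde x,u)\|$ with $\beta\ge L_3$. Here $\gamma=L_1+L_2L_3$ and $\sigma=0$.
\item[(b)] $k=\beta>L_3L_4$, where $h$ is assumed to satisfy $\|h\|\le L_4$. Here $\gamma=L_1$ and $\sigma=\beta-L_3L_4>0$.
\end{itemize}
Throughout, $(x,\tilde x)$ is any pair of locally absolutely continuous functions on $[0,\infty)$ that satisfy \eqref{sys} and \eqref{obs} almost everywhere.

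\begin{remark}\label{range}
(i) The range condition of \cite{AL} is $\im B\subset\im(P^{-1}F^T)$, that is, $\im(PB)\subset\im F^T$. Taking orthogonal complements turns it into $\ker F\subset\ker(B^TP)$. By \eqref{match}, it is therefore equivalent to
\begin{equation}\label{ker}
\ker F\subset\ker C.
\end{equation}
(ii) Further regularity of $\mathcal F$, $f_1$, $f_2$ and $\theta$ is imposed in \cite{AL}. It serves for the existence of solutions and plays no role here.

\noindent(iii) We have corrected three misprints in the arXiv statement of \cite[Theorem 5]{AL}: a missing dot on $\tilde x$, a missing transpose in the range condition, and a plus sign before the injection. The proof given there uses the minus sign, and the statement is false with the plus sign (Example \ref{ex1}).
\end{remark}

The following lemma contains every estimate of the set-valued terms that we need.

\begin{lemma}\label{key}
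Let Assumptions 1--4 hold, in case (a) or (b). For almost every $t$ there is a vector $d$ with $\|d\|\le\gamma\|e\|$ such that
\begin{equation}\label{test}
\langle P\dot e,v\rangle\le\langle(A-LF)e+d,Pv\rangle-\sigma\|e_y\|
\qquad\text{whenever } Fv=Fe \text{ and } Cv=Ce.
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi=\tilde x$ in case (a) and $\xi=x$ in case (b), and set
\[
d=f_1(\tilde x,u)-f_1(x,u)+\big(f_2(\xi,u)-f_2(x,u)\big)\theta .
\]
In both cases $\|d\|\le\gamma\|e\|$ and $k-L_3\|h(\xi,u)\|\ge\sigma$. Subtracting \eqref{sys} from \eqref{obs} and using \eqref{match} gives, for every $v$,
\[
\langle P\dot e,v\rangle=\langle(A-LF)e+d,Pv\rangle
+\langle\tilde\omega-\omega,(C-KF)v\rangle
-\langle ks+h^T(\xi,u)\theta,Fv\rangle .
\]
If $Fv=Fe$ and $Cv=Ce$, then $(C-KF)v=(C\tilde x-Ke_y)-Cx$, so the middle term is nonpositive by monotonicity. The last scalar product is at least $(k-L_3\|h(\xi,u)\|)\|e_y\|\ge\sigma\|e_y\|$.
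\end{proof}

The choice $v=e$ gives \cite[Theorem 4]{AL} and the first part of \cite[Theorem 5]{AL}.

\begin{theorem}\label{thexp}
Let Assumptions 1--4 hold, in case (a) or (b). Then, for all $t\ge0$,
\begin{equation}\label{decay}
\sqrt{\alpha_{\min}}\,\|e(t)\|\le\|e(t)\|_P\le\|e(0)\|_P\exp\Big(-\frac{\epsilon t}{2\alpha_{\max}}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Take $v=e$ in \eqref{test}. Since $2\langle d,Pe\rangle\le\gamma\|Pe\|^2+\gamma\|e\|^2$, inequality \eqref{lmi} gives, almost everywhere,
\[
\frac{d}{dt}\|e\|_P^2\le-\epsilon\|e\|^2\le-\frac{\epsilon}{\alpha_{\max}}\|e\|_P^2 .
\]
Hence $\exp(\epsilon t/\alpha_{\max})\|e(t)\|_P^2$ is nonincreasing.
\end{proof}

The choice $v=\Pi e$ gives the second part of \cite[Theorem 5]{AL}, for $F$ of any rank.

\begin{theorem}\label{thfin}
Let Assumptions 1--4 hold in case (b), and suppose that $\ker F\subset\ker C$. Put $M=\|A-LF\|+L_1$ and
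\[
t_1=\frac{2\alpha_{\max}}{\epsilon}\ln\max\Big\{1,\frac{2\mu M\|e(0)\|_P}{\sigma\sqrt{\alpha_{\min}}}\Big\},
\qquad
t_f=t_1+\frac{2\nu}{\sigma}\|\Pi e(t_1)\|_P .
\]
Then $e_y(t)=0$ for all $t\ge t_f$.
\end{theorem}

\begin{proof}
Since $e-\Pi e\in\ker F\subset\ker C$, we may take $v=\Pi e$ in \eqref{test}. By \eqref{decay}, $\mu M\|e\|\le\sigma/2$ on $[t_1,\infty)$. Using \eqref{proj} and \eqref{munu}, the locally absolutely continuous function $\rho=\|\Pi e\|_P$ therefore satisfies, for almost every $t\ge t_1$,
\[
\rho\dot\rho=\langle P\dot e,\Pi e\rangle\le(\mu M\|e\|-\sigma)\|e_y\|\le-\frac{\sigma}{2\nu}\,\rho .
\]
In particular $\rho$ is nonincreasing on $[t_1,\infty)$. If $e_y(T)\ne0$ for some $T\ge t_1$, then $\rho(T)>0$, so $\rho>0$ on all of $[t_1,T]$. Dividing by $\rho$ and integrating gives $0<\rho(t_1)-\frac{\sigma}{2\nu}(T-t_1)$, that is, $T<t_f$.
\end{proof}

\begin{remark}\label{compare}
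(i) The time bound of \cite{AL} is recovered. Suppose that $F$ has full row rank, and let $S=(FP^{-1}F^T)^{-1}$. The matrix $P^{-1}F^TSF$ is idempotent, is self-adjoint for $\langle P\cdot,\cdot\rangle$ and has kernel $\ker F$, so it equals $\Pi$. Hence \eqref{munu} holds with $\mu=\|SF\|$ and $\nu=\|S\|^{1/2}$, and $\rho^2/2$ is the function $W=\frac12\langle Se_y,e_y\rangle$ of \cite{AL}. With these values, $t_1$ is the waiting time used there (truncated at zero), and $t_f$ is their bound $t_1+2\sqrt{W(t_1)}/\kappa$, where $\kappa=\sigma/\sqrt{2\|S\|}$.

\noindent(ii) One always has $e_y(t)=0$ for $t\ge t_1+1/M$ in Theorem \ref{thfin}, a time that depends only on the data and on $\|e(0)\|_P$. Indeed, $\sqrt{\alpha_{\min}}\|z\|_P\le\|Pz\|$ for all $z$, so we may take $\nu=\mu/\sqrt{\alpha_{\min}}$. By \eqref{decay}, $\|\Pi e(t_1)\|_P\le\|e(t_1)\|_P\le\sigma\sqrt{\alpha_{\min}}/(2\mu M)$, and thus $t_f\le t_1+1/M$.
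\end{remark}

\section{Examples}
\begin{example}\label{ex1}
Consider a duplicated sensor, for which $FP^{-1}F^T$ is singular:
\[
A=-I_2,\qquad F=\begin{pmatrix}1&0\\1&0\end{pmatrix},\qquad P=I_2,
\]
with $B,C,K,L,\mathcal F,f_1,f_2,h$ all zero. Case (b) applies with $\gamma=0$, $\epsilon=2$ and $\sigma=\beta$, and we have $M=1$ and $\mu=\nu=1/\sqrt2$. The error satisfies
\[
\dot e_1\in-e_1-\sqrt2\,\beta\Sign(e_1),\qquad \dot e_2=-e_2 .
\]
The second component decays exactly at the rate in \eqref{decay}. The output error reaches zero at time $\ln(1+a)$, where $a=|e_1(0)|/(\sqrt2\,\beta)$. When $e_2(0)=0$, Remark \ref{compare}(ii) gives the bound $1+\ln\max\{1,2a\}$, which exceeds the true time by at most $1+\ln2$. If the sign of the injection is reversed, $e_1=\sqrt2\,\beta$ is an equilibrium and the observer need not converge.
\end{example}

\begin{example}
Condition \eqref{ker} does not involve $P$ or $K$, so it can be checked before any matrix inequality is solved. In Examples 2 and 3 of \cite{AL}, one has $F=(1\;\;0\;\;0)$ and $C=(5\;\;{-3}\;\;4)$. The vector $(0\;\;1\;\;0)^T$ lies in $\ker F$ but not in $\ker C$. Hence no solution of \eqref{match} satisfies the range condition for these systems, and only the exponential statement applies to them.
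\end{example}

\section{Conclusion and perspectives}
Under Assumptions 1--4, inequality \eqref{test} gives exponential convergence of both observers of \cite{AL}. For the constant gain, and when $\ker F\subset\ker C$, the same inequality gives finite time convergence of the output error, whatever the rank of $F$. We have not revisited the well-posedness results, the reduced-order observer or the smoothing of the Sign function in \cite{AL}. It remains of interest to determine, when \eqref{ker} fails, which feedback laws still allow the output error to vanish in finite time with the same gain.

\end{document}
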